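# Fisher Information and Maximum Likelihood for Multivariate Stable Distributions Close to the Normal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsui (2005) showed that, as $\alpha\uparrow2$, the leading term of the Fisher information $I_{\alpha\alpha}$ of a stable distribution does not depend on the skewness $\beta$. In $\mathbf R^d$ the role of $\beta$ is taken by a spectral measure, and we ask whether this measure can be ignored in inference on $\alpha$. For the information it can, to first order: $I_{\alpha\alpha}\sim d/(4\Delta\log(1/\Delta))$, $\Delta=2-\alpha$, for every spectral measure. The measure enters the second term, through its entropy. For maximum likelihood the answer depends on the dimension. With normal data and unknown spectral measure, the probability of $\hat\alpha=2$ tends to one for $d=2$, to a constant in $(0,1)$ for $d=3$, and to zero for $d\ge4$. In each case we determine the asymptotic behavior of $\hat\alpha$ and of the likelihood ratio statistic.

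**Keywords.** Multivariate stable distributions, information matrix, spectral measure, superefficiency, critical dimension.

## 1 Notations and preliminary results

Stable distributions are often fitted to data in order to decide whether the normal model $\alpha=2$ is adequate. The regular likelihood theory (DuMouchel (1973), Matsui (2019)) does not cover this boundary point. DuMouchel (1983) found that for univariate normal data the maximum likelihood estimator is superefficient: it equals $2$ with probability tending to one. Nagaev and Shkol'nik (1988) proved that $I_{\alpha\alpha}\sim1/(4\Delta\log(1/\Delta))$ in the symmetric case, where $\Delta=2-\alpha$. Matsui (2005) obtained the same formula for every $|\beta|<1$, and showed that $I_{\alpha\beta}$ and $I_{\beta\beta}$ vanish in the limit. Takemura, Matsui and Kuriki (2006) derived the locally best invariant test of normality for fixed $\beta$.

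These results suggest that skewness is harmless near the normal distribution. In this paper we examine whether this remains so in $\mathbf R^d$, where $\beta$ becomes a measure on the sphere. Theorem 3.1 shows how this measure affects the information. Theorem 4.1 shows that having to estimate it destroys superefficiency from dimension three on.

To our knowledge neither question has been studied for $d\ge2$. The recent bivariate tests of Skowronek et al. (2026) are not based on the likelihood. The closest results concern univariate mixtures. For a mixture of a known normal and a known heavy-tailed density, Battey, McCullagh and Xiang (2024) showed that the estimated weight is positive with probability of order $1/\log n$, and that this event is caused by the largest observation. Our case $d=2$ has the same mechanism and the same conditional limit law, with a different rate. Divergence of a likelihood ratio through a parameter which disappears under the null hypothesis goes back to Hartigan (1985).

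Let $\mathbb S$ be the unit sphere of $\mathbf R^d$. For $1<\alpha\le2$ and a finite measure $\Lambda$ on $\mathbb S$, let

$$\Phi(\omega;\alpha,\Lambda)=\exp\int\psi(\langle\omega,s\rangle)\Lambda(ds),\qquad 
\psi(\sqrt2\,\tau)=-|\tau|^\alpha\Big\{1+i(\operatorname{sgn}\tau)\tan\frac{\pi\alpha}2\,(|\tau|^{1-\alpha}-1)\Big\}.$$

Up to a shift, every stable distribution with $1<\alpha\le2$ has such a characteristic function (Samorodnitsky and Taqqu (1994), Theorem 2.3.1). The density is written $f(x;\alpha,\Lambda)$. The standard case is

$$\Lambda\in\mathcal M=\Big\{\Lambda:\int ss^\top\Lambda(ds)=\mathrm{Id}\Big\}.$$

Then $\Lambda(\mathbb S)=d$, and $f(x;2,\Lambda)$ is the standard normal density $\phi(x)$. For $d=1$ we have $\Lambda\{\pm1\}=(1\pm\beta)/2$, which gives the (M) parameterization used in Matsui (2005), with $\sigma=2^{-1/2}$. The reduction to the standard case is the normalization of Lewis (1978).

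**Lemma 1.1.** *A stable distribution with $1<\alpha\le2$ which is not carried by a hyperplane is the distribution of $\mu+AY$, where $A$ is symmetric positive definite and $Y$ has density $f(\cdot;\alpha,\Lambda)$ with $\Lambda\in\mathcal M$.*

We write $\phi_1$ for the univariate standard normal density and $Z$ for a vector with density $\phi$. The positive constants $C,c$ may change from line to line and do not depend on $\Lambda\in\mathcal M$.

Section 2 expands the density. Section 3 treats the information and Section 4 the maximum likelihood estimator. All lemmas are proved in the Appendix.

## 2 Density and derivatives of multivariate stable distributions

For $0\le\Delta\le1/2$, the Lévy–Khintchine formula and the identity $\Delta\int_0^1r^{\Delta-1}dr=1$ give $\psi(\tau)=-\tau^2/2+\Delta\chi(\tau;\Delta)$, where

$$\chi(\tau;\Delta)=ic_1\tau-c_2\tau^2+c_0\int_0^\infty\Big(e^{ir\tau}-1-ir\tau+\frac{r^2\tau^2}2 1_{\{r\le1\}}\Big)r^{\Delta-3}dr,\tag{2.1}$$

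$$c_0=\frac{2^{-\alpha/2}\alpha(\alpha-1)}{\Gamma(1+\Delta)\cos(\pi\Delta/2)},\qquad c_1=\frac{\tan(\pi\Delta/2)}{\sqrt2\,\Delta},\qquad c_2=\frac{c_0-1}{2\Delta}.$$

The $c_j$ are smooth functions of $\Delta\in[0,1/2]$, and $c_0(0)=1$. Define $h=q+p$ by

$$q(u)=\int_1^\infty e^{ru-r^2/2}\frac{dr}{r^3},$$

$$p(u)=c_1(0)u+c_2(0)(u^2-1)-u-\frac12+\int_0^1\Big\{e^{ru-r^2/2}-1-ru-\frac{r^2}2(u^2-1)\Big\}\frac{dr}{r^3}.$$

We differentiate in $\alpha$ and $\Lambda$ together. A *direction* at $\Lambda\in\mathcal M$ is a bounded function $v$ on $\mathbb S$ such that $\int v(s)ss^\top\Lambda(ds)=a\,\mathrm{Id}$ for some number $a$. It defines the path

$$\Delta_\varepsilon=(1+\varepsilon a)\Delta,\qquad \Lambda_\varepsilon=\frac{1+\varepsilon v}{1+\varepsilon a}\Lambda\in\mathcal M .$$

Let $f_v$ be the derivative of the density along this path at $\varepsilon=0$. For $v=1$ we have $f_v=-\Delta\,\partial f/\partial\alpha$. Directions with $a=0$ move only $\Lambda$.

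**Theorem 2.1.** *Let $\Delta\le1/4$, $\Lambda\in\mathcal M$ and $|v|\le1$. Then*

$$f(x)=\phi(x)\Big\{1+\Delta\int h(\langle s,x\rangle)\Lambda(ds)\Big\}+e_0(x),\tag{2.2}$$

$$f_v(x)=\Delta\phi(x)\int v(s)h(\langle s,x\rangle)\Lambda(ds)+e_1(x),\tag{2.3}$$

*where $\|e_j\|_1+\|e_j\|_\infty\le C\Delta^2$. Moreover there is a function $M\ge0$ with $\int M\,dx\le C\Delta^2$ such that*

$$|f_v|\le2f+\sqrt{2Mf}.\tag{2.4}$$

Inequality (2.4) replaces pointwise tail asymptotics of the score, which are delicate for singular $\Lambda$. We use two lemmas, in which $W^{k,1}$ is the space of functions with integrable derivatives up to order $k$.

**Lemma 2.1.** *For every $k$, the densities $f(\cdot;\alpha,\Lambda)$ with $0\le\Delta\le1/2$ and $\Lambda\in\mathcal M$ are bounded in $W^{k,1}$.*

**Lemma 2.2.**

(a) *The function $q$ is increasing and log-convex. We have $q(u),q'(u)\le e^{u^2/2}$, $|p(u)|+|p'(u)|\le Ce^{2|u|}$, and $\int q\phi_1=-\int p\phi_1=1/2$.*

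(b) *As $u\to\infty$, $\phi_1(u)q(u)=u^{-3}(1+O(u^{-2}))$. For all $u$, $q'(u)\le C(1+u_+)q(u)$. For large $u$ and $0\le\tau\le1$, $q((1-\tau)u)\le q(u)e^{-\tau u^2/4}$.*

(c) *Let $\gamma$ be continuous on $\mathbb S$. As $R\to\infty$, uniformly in $s\in\mathbb S$,*

$$\int_{|x|>R}\gamma\Big(\frac x{|x|}\Big)q(\langle s,x\rangle)\phi(x)dx=\frac{\gamma(s)+o(1)}{2R^2},\qquad\int_{|x|>R}|p(\langle s,x\rangle)|\phi(x)dx\le Ce^{-R^2/4}.$$

**Proof of Theorem 2.1.** The operator with Fourier multiplier $\chi(\langle\omega,s\rangle;\Delta)$ is

$$\mathcal B_{\Delta,s}\varphi=-c_1\partial_s\varphi+c_2\partial_s^2\varphi+c_0\int_0^\infty\Big\{\varphi(\cdot-rs)-\varphi+r\partial_s\varphi-\frac{r^2}2\partial_s^2\varphi\,1_{\{r\le1\}}\Big\}r^{\Delta-3}dr .$$

By Taylor's formula, this operator and each of its $\Delta$-derivatives are bounded from $W^{k+3,1}$ to $W^{k,1}$, uniformly in $\Delta$ and $s$. Also $\mathcal B_{0,s}\phi(x)=\phi(x)h(\langle s,x\rangle)$.

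Since $\Lambda\in\mathcal M$, we have $\log\Phi=-|\omega|^2/2+\Delta\int\chi\,d\Lambda$. Differentiating the inversion formula expresses $\partial_\Delta^jf$ as a sum of products of such operators, integrated in $s$ and applied to $f$. By Lemma 2.1, $\partial_\Delta^jf$ is bounded in every $W^{k,1}$, and hence in $L^1\cap L^\infty$. Taylor's formula in $\Delta$ gives (2.2).

Along the path, for $|\varepsilon|\le1/2$,

$$\log\Phi=-\frac{|\omega|^2}2+\Delta\int\chi(\langle\omega,s\rangle;\Delta_\varepsilon)(1+\varepsilon v(s))\Lambda(ds).$$

The first $\varepsilon$-derivative is $\Delta\int v\chi\,d\Lambda$ plus a term with the factor $\Delta^2$. All higher derivatives have the factor $\Delta^2$. Since $\mathcal B_{\Delta,s}f=\mathcal B_{0,s}\phi+O(\Delta)$ in $L^1\cap L^\infty$, we obtain (2.3). We also obtain $\|\partial_\varepsilon^2f\|_1+\|\partial_\varepsilon^3f\|_1\le C\Delta^2$. Therefore $M(x)=\sup_{|\varepsilon|\le1/2}|\partial^2_\varepsilon f(x)|$ has integral at most $C\Delta^2$.

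Finally we use the classical argument for nonnegative functions (Glaeser (1963)). The density is nonnegative at $\pm\varepsilon$, so $|f_v|\le f/\varepsilon+M\varepsilon/2$ for $0<\varepsilon\le1/2$. The choice $1/\varepsilon=2+\sqrt{M/(2f)}$ gives (2.4). Where $f=0$, let $\varepsilon\to0$. $\square$

## 3 Information matrix of multivariate stable distributions

The information for $(\alpha,\Lambda)$ is the quadratic form $I(v)=\int f_v^2/f\,dx$. In particular $I_{\alpha\alpha}=I(1)/\Delta^2$. We write

$$l=\log\frac1\Delta,\qquad\Lambda_r(s)=\Lambda\{s':|s'-s|\le r\},\qquad H_\Lambda(r)=-\frac1d\int\log\frac{\Lambda_r(s)}d\,\Lambda(ds).$$

Thus $H_\Lambda(r)$ is the entropy of the probability measure $\Lambda/d$ at resolution $r$.

**Theorem 3.1.** *As $\Delta\to0$, uniformly in $\Lambda\in\mathcal M$,*

$$I_{\alpha\alpha}=\frac{d}{4\Delta\{\,l+\frac32\log l+H_\Lambda(l^{-1/2})+O(1)\}},$$

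*and $0\le H_\Lambda(l^{-1/2})\le C\log l$.*

**Theorem 3.2.** *For fixed $\Lambda\in\mathcal M$ and a fixed direction $v$,*

$$I(v)=\frac{\Delta}{4l}\Big(\int v^2d\Lambda+o(1)\Big).$$

Suppose that $\Lambda$ has an information dimension $\dim\Lambda=\lim_{r\to0}H_\Lambda(r)/\log(1/r)$ in the sense of Rényi (1959). Then Theorem 3.1 gives

$$I_{\alpha\alpha}=\frac d{4\Delta l}\Big\{1-\Big(\frac{3+\dim\Lambda}2+o(1)\Big)\frac{\log l}l\Big\}.$$

For example, $\dim\Lambda=0$ for independent components, and $\dim\Lambda=d-1$ in the rotation invariant case. For $d=1$ the direction of $\beta$ is $v(\pm1)=\pm1/(1\pm\beta)$, with $\int v\,d\Lambda=0$ and $\int v^2d\Lambda=1/(1-\beta^2)$. So Theorem 3.2 contains the $(\alpha,\beta)$ block of the matrix of Matsui (2005).

For the proofs put $Q_v(x)=\phi(x)\int v(s)q(\langle s,x\rangle)\Lambda(ds)$, $Q=Q_1$ and $g=Q/\phi$.

**Lemma 3.1.** *Uniformly in $\Lambda\in\mathcal M$ and $|v|\le1$,*

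$$I(v)=\int\frac{\Delta^2Q_v^2}{\phi+\Delta Q}\,dx+O(\Delta^{5/4}).$$

**Lemma 3.2.** *Let $l$ be large, $r=l^{-1/2}$ and $H(s)=-\log(\Lambda_r(s)/d)\ge0$. Then $\int H^2d\Lambda\le C\log^2l$. There is a function $K\ge0$ with $\int K\,d\Lambda\le C$ such that, for $s\in\operatorname{supp}\Lambda$, $z\perp s$ and $\sqrt{l/2}\le u\le\sqrt{8l}$,*

$$\Big|\log g(us+z)-\frac{u^2}2+\frac32\log l+H(s)\Big|\le\xi:=C(1+|z|^4)+K(s).$$

*The resulting lower bound for $g$ at $u=\sqrt{8l}$ remains valid at all larger $u$.*

**Proof of Theorem 3.1.** Let $Z_s$ be the projection of $Z$ onto $s^\perp$. By Lemma 3.1,

$$\Delta I_{\alpha\alpha}=\int E\Big[\int_{-\infty}^\infty\phi_1(u)q(u)\varrho(u)\,du\Big]\Lambda(ds)+O(\Delta^{1/4}),\qquad\varrho(u)=\frac{\Delta g(us+Z_s)}{1+\Delta g(us+Z_s)}.$$

We split the inner integral at $\sqrt{l/2}$ and $\sqrt{8l}$ into $J_1+J_2+J_3$. Put $y=u^2/2$ and $y_0=l+\frac32\log l+H(s)$. In $J_2$ and $J_3$, Lemma 2.2(b) gives $\phi_1q\,du=(1+O(1/l))\,dy/(4y^2)$.

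**Calculation of $J_1$.** We have $\varrho\le(\Delta g)^{1/2}\le C\Delta^{1/2}e^{(u^2+|Z_s|^2)/4}$. Use $q\le1$ for $u<0$, and $e^{u^2/4}\le\Delta^{-1/8}$ on the rest of the range. This gives $EJ_1=O(\Delta^{3/8})$.

**Calculation of $J_2$.** Lemma 3.2 gives $|\varrho-1_{\{y>y_0\}}|\le\min(1,e^{\xi-|y-y_0|})$. The integral of this bound in $y$ is at most $2\xi+2$. Hence

$$J_2=\frac1{4\min(y_0,4l)}-\frac1{16l}+O\Big(\frac{1+\xi}{l^2}\Big).$$

**Calculation of $J_3$.** By the last statement of Lemma 3.2, $1-\varrho\le e^{-l}$ unless $y_0+\xi>3l$. The indicator of the latter event is at most $\xi/l+(y_0-l)^2/l^2$. Hence

$$J_3=\frac1{16l}+O\Big(\frac{1+\xi}{l^2}+\frac{(y_0-l)^2}{l^3}\Big).$$

For all $y_0\ge l$ we have $1/\min(y_0,4l)=1/l-(y_0-l)/l^2+O((y_0-l)^2/l^3)$. Integrating with the moment bounds of Lemma 3.2, we obtain

$$\Delta I_{\alpha\alpha}=\frac d{4l}-\frac{d}{4l^2}\Big\{\frac32\log l+H_\Lambda(l^{-1/2})\Big\}+O(l^{-2}).$$

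Lemma 3.2 also gives $H_\Lambda(l^{-1/2})\le C\log l$, so this is equivalent to the assertion. $\square$

**Proof of Theorem 3.2.** We may assume $|v|\le1$. Fix $0<\delta<1$, put $R_\pm^2=2(1\pm\delta)l$, and consider the integrand of Lemma 3.1.

On $|x|\le R_-$ it is $O(\Delta^{1+\delta})$, because $Q$ is bounded. Elsewhere it is at most $\Delta Q_{v^2}$, by the Cauchy–Schwarz inequality. Lemma 2.2(c) gives

$$\limsup\frac{4l}\Delta I(v)\le\frac1{1-\delta}\int v^2d\Lambda .$$

For any function $k$, the integrand is at least $2k\Delta Q_v-k^2(\phi+\Delta Q)$. Take $k=\gamma(x/|x|)1_{\{|x|>R_+\}}$ with $\gamma$ continuous. Then $\int k^2\phi=O(\Delta^{1+\delta/2})$, and so

$$\liminf\frac{4l}\Delta I(v)\ge\frac1{1+\delta}\int(2\gamma v-\gamma^2)\,d\Lambda .$$

Let $\gamma\to v$ in $L^2(\Lambda)$ and $\delta\to0$. $\square$

**Remark.** Let $\Lambda_0$ be any fixed spectral measure for which $\Sigma=\int ss^\top d\Lambda_0$ is nonsingular. After the map $x\mapsto\Sigma^{-1/2}x$, the exponent becomes $\int\rho(s)^{-2}\psi(\rho(s)\langle\omega,s\rangle)\Lambda(ds)$, with $\Lambda\in\mathcal M$ and $\log\rho$ bounded. The integrand again has the form described by (2.1), with coefficients depending on $s$ and $c_0(0)=1$. Only the polynomial part of $p$ changes. So Theorem 3.1 holds for $\Lambda_0$, with the entropy of this $\Lambda$.

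## 4 Maximum likelihood estimator at the normal distribution

The unrestricted stable likelihood is unbounded even for $d=1$ (DuMouchel (1973)). We therefore fix $0<\alpha_0<2$ and $\sigma_0>0$. Let $\mathcal P$ consist of all stable distributions on $\mathbf R^d$ with

$$\alpha\ge\alpha_0,\qquad|\Phi(\omega)|\le\exp(-|\sigma_0\omega|^\alpha).$$

The second condition says that the scale in every direction is at least $\sigma_0$. The location and the spectral measure are otherwise free.

Let $X_1,\dots,X_n$ be independent $N(\mu_0,\Sigma_0)$ vectors, where the eigenvalues of $\Sigma_0$ exceed $2\sigma_0^2$. Let $\hat\alpha_n$ be the exponent of a maximizer of the likelihood over $\mathcal P$. Let $T_n$ be twice the log likelihood ratio for testing $\alpha=2$ within $\mathcal P$. We write

$$L=\log n,\qquad\hat t_n=\frac{dn(2-\hat\alpha_n)}{4L},\qquad N_n=\frac{2\sqrt\pi}{\Gamma(d/2)}L^{(d-3)/2}.$$

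The normalization comes from Theorem 3.1, which gives $n\Delta^2I_{\alpha\alpha}\sim dn\Delta/(4L)$ when $l\sim L$.

For a configuration $\Pi=\{(w_j,\theta_j)\}$ in $(0,\infty)\times\mathbb S$, define

$$F_\Pi(t)=\sup\Big\{\sum_j\log(1+w_jm_j):\ m_j\ge0,\ \sum_jm_j\theta_j\theta_j^\top\preceq\frac td\,\mathrm{Id}\Big\}.\tag{4.1}$$

Here $\preceq$ is the positive semidefinite order. The constraint implies $\sum m_j\le t$. The function $F_\Pi$ is concave and nondecreasing, with $F_\Pi(0)=0$.

**Theorem 4.1.** *Let $d\ge2$. A maximizer exists with probability $1-O(1/L)$. For any choice of maximizer the following hold as $n\to\infty$.*

(i) *If $d=2$, then $P(\hat\alpha_n<2)\sim\sqrt{\pi/\log n}$. Given $\hat\alpha_n<2$, the pair $(\hat t_n,T_n)$ converges in distribution to $(1-U,\,2(U-1-\log U))$, where $U$ is uniform on $(0,1)$.*

(ii) *If $d=3$, let $\Pi$ be the Poisson process whose intensity is the product of $4w^{-2}dw$ and the uniform distribution on $\mathbb S$. Almost surely $F_\Pi(t)-t$ has a unique maximizer $t_*\ge0$, and*

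$$(\hat t_n,T_n)\xrightarrow{\ d\ }\big(t_*,\,2\{F_\Pi(t_*)-t_*\}\big),\qquad P(\hat\alpha_n=2)\to P(t_*=0)\in[e^{-4},e^{-4/3}].$$

(iii) *If $d\ge4$, then $\hat t_n/N_n\to1/2$ and $T_n/N_n\to1$ in probability. In particular*

$$2-\hat\alpha_n=\frac{4\sqrt\pi}{d\,\Gamma(d/2)}\,\frac{(\log n)^{(d-1)/2}}n\,(1+o_P(1)).$$

**Theorem 4.2.** *If the likelihood is maximized only over the elliptically contoured members of $\mathcal P$, then $P(\hat\alpha_n=2)\to1$ for every $d\ge2$.*

Table 1 summarizes the results. For $d\ge4$, the likelihood ratio test with any fixed critical value rejects a true normal model with probability tending to one.

**Table 1.** Limit of $P(\hat\alpha_n=2)$ for normal data.

| Spectral measure | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| elliptical | $1$ | $1$ | $1$ |
| unknown | $1$ | $P(t_*=0)\in(0,1)$ | $0$ |

Informally, the likelihood resolves directions at the scale $L^{-1/2}$, which is also the scale of the entropy in Theorem 3.1. There are about $L^{(d-1)/2}$ distinguishable directions. Each contains a sufficiently large observation with probability of order $1/L$, so the expected number of such observations is of order $N_n$. We have not obtained a closed form for $P(t_*=0)$, nor the fluctuations of $T_n$ for $d\ge4$.

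For the proofs we apply an affine map which makes the $X_i$ standard normal. After this map the densities in $\mathcal P$ are still uniformly bounded and uniformly Lipschitz, by the inversion formula. The family contains every distribution of Lemma 1.1 with $(\mu,A,\Delta)$ close to $(0,\mathrm{Id},0)$. Put

$$b=\frac n{4L},\qquad w_i(s)=\frac{q(\langle s,X_i\rangle)}b,\qquad\theta_i=\frac{X_i}{|X_i|},\qquad W_i=w_i(\theta_i)=\max_sw_i(s).$$

The directions $\theta_i$ are uniform and independent of the $W_i$. To $(\Delta,\Lambda)$ we attach the measure $m=b\Delta\Lambda$ and its mass $t=db\Delta$, so that $\int ss^\top dm=(t/d)\,\mathrm{Id}$. We write $\eta_n$ for deterministic positive sequences tending to $0$.

**Lemma 4.1.** *Let $\kappa=1/(10d+10)$. With probability $1-O(1/L)$, each member of $\mathcal P$ whose likelihood is at least that of $\phi$ has $\alpha>1$, and each of its representations in Lemma 1.1 satisfies*

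$$|\mu|\le n^{-\kappa},\qquad\|A-\mathrm{Id}\|\le n^{-\kappa},\qquad\Delta\le n^{-\kappa}.\tag{4.2}$$

**Lemma 4.2.** *With probability $1-O(1/L)$ the following holds for all $\Lambda\in\mathcal M$ and all parameters satisfying (4.2). The log likelihood ratio of $(\mu,A,\Delta,\Lambda)$ to $N(\mu,A^2)$ is at most*

$$\sum_{i=1}^n\log\Big(1+\int w_i\,dm\Big)-2Lt+n^{-\kappa/2}t .$$

*If $t\le L^d$, it is at least the same expression with the sign of the last term reversed.*

**Lemma 4.3.** *Uniformly for $L^{-d-2}\le w\le L^d$,*

$$nP(W_1>w)=(1+o(1))N_n/w.\tag{4.3}$$

*For $\epsilon=L^{-1/8}$ and $\epsilon=L^{-d-2}$, with probability $1-O(1/L)$,*

$$\sup_{s\in\mathbb S}\Big|\sum_iw_i(s)1_{\{W_i\le\epsilon\}}-(2L-1)\Big|\le\eta_n.\tag{4.4}$$

**Proof of Theorem 4.1.** The parameters satisfying (4.2), with $\Lambda\in\mathcal M$ in the weak topology, form a compact set on which the likelihood is continuous. So Lemma 4.1 gives existence.

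Let $\ell(t)$ be the maximal log likelihood on this set at a given $t$, minus its value at $t=0$. On the event of Lemma 4.1, $\hat t_n$ maximizes $\ell$ and $T_n=2\max\ell$.

**Reduction to the large observations.** Call $X_i$ *large* if $W_i>L^{-1/8}$. Let $\Pi_n$ consist of the pairs $(W_i,\theta_i)$ of the large observations, and write $F_n=F_{\Pi_n}$. To each large observation attach the cap

$$\mathcal C_i=\{s:|s-\theta_i|\le\delta\},\qquad\delta=L^{-1/2}\log L .$$

Call the observation *isolated* if its cap meets no other cap. Let $\nu_n$ be the number of large observations which are not isolated. By (4.3),

$$E\nu_n\le C(N_nL^{1/8})^2\delta^{d-1}=O(N_nL^{-1/2}).\tag{4.5}$$

We claim that, with probability $1-O(1/L)$,

$$\ell(t)\le(1+\eta_n)F_n(t)-(1-\eta_n)t+C\nu_n\log L\quad\text{for all $t$ allowed by (4.2)},\tag{4.6}$$

$$\ell(t)\ge F_n(t)-(1+\eta_n)t\quad\text{for }t\le L^d.\tag{4.7}$$

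By (4.3) and Markov's inequality, we may assume that $\max W_i\le L^d$ and that at most $L^{d/2}$ observations are large.

For (4.6) we bound the sum in Lemma 4.2. By (4.4) and $\log(1+x)\le x$, the observations which are not large contribute at most $(2L-1+\eta_n)t$. A large observation has $|X_i|^2\ge L$, so Lemma 2.2(b) gives, for large $n$,

$$w_i(s)\le W_ie^{-\delta^2L/8}\le L^{-d}\qquad(s\notin\mathcal C_i).\tag{4.8}$$

An isolated observation therefore contributes at most $\log(1+W_im(\mathcal C_i))+L^{-d}t$. Any other large observation contributes at most

$$\log(1+L^dt)\le\log(1+L^{2d})+L^{-d}t .$$

The terms $L^{-d}t$ add up to at most $L^{-d/2}t$. The isolated caps are disjoint, so

$$\sum_{\text{isolated}}m(\mathcal C_i)\theta_i\theta_i^\top\preceq\int ss^\top dm+2\delta t\,\mathrm{Id}=(1+2d\delta)\frac td\,\mathrm{Id}.$$

By (4.1) and concavity, the sum of $\log(1+W_im(\mathcal C_i))$ over the isolated observations is at most $(1+2d\delta)F_n(t)$. These bounds do not involve $(\mu,A)$, and (4.6) follows.

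For (4.7), take weights $m_i$ feasible in (4.1) and put mass $m_i$ at $\theta_i$. The matrix $(t/d)\mathrm{Id}-\sum m_i\theta_i\theta_i^\top$ is positive semidefinite. At each vector of an orthonormal eigenbasis, add an atom whose mass is the eigenvalue. The resulting measure $m$ has the form $b\Delta\Lambda$ with $\Lambda\in\mathcal M$, and has mass $t$.

The large observations contribute at least $\sum\log(1+W_im_i)$. Those with $W_i\le L^{-d-2}$ have $\int w_i\,dm\le L^{-2}$. By (4.4) they contribute at least $(1-L^{-2})(2L-1-\eta_n)t$. All other terms are nonnegative. Choosing $(\mu,A)$ to maximize the normal likelihood gives (4.7).

**The case $d=2$.** Here $N_n=2\sqrt{\pi/L}$. By (4.3), two or more large observations occur with probability $O(L^{-3/4})=o(N_n)$. If there is none, (4.6) gives $\hat t_n=0$.

If there is exactly one, with value $W$, then $\nu_n=0$ and $F_n(t)=\log(1+Wt/2)$. By (4.6), $\hat t_n=0$ if $W/2<(1-\eta_n)/(1+\eta_n)$. By (4.7), $\hat t_n>0$ if $W/2>1+\eta_n$.

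Hence, up to probability $o(N_n)$, the event $\hat\alpha_n<2$ is the event that there is exactly one large observation and that $W>2$. By (4.3), this event has probability $(1+o(1))N_n/2$, and conditionally on it $U=2/W$ is asymptotically uniform.

The function $\log(1+t/U)-t$ has its maximum $U-1-\log U$ at $t=1-U$. By (4.6) and (4.7), $\max\ell$ and $\hat t_n$ differ from these values by $o(1)$, uniformly for $U$ in compact subsets of $(0,1)$. This proves (i).

**The case $d=3$.** We first study the limit. Deleting the points with $w_j\le\epsilon$ changes the objective in (4.1) by at most $\epsilon t$, and leaves finitely many points. It follows that the supremum in (4.1) is attained, and that $F_\Pi(t)=o(t)$ as $t\to\infty$. So $F_\Pi(t)-t$ has a maximizer. If $t_1$ and $t_2$ are both maximizers, their optimal weights coincide by strict concavity. Then $F_\Pi(t_1)=F_\Pi(t_2)$, and hence $t_1=t_2$.

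We have $t_*=0$ if and only if $V\le1$, where

$$V=V(\Pi)=\lim_{t\downarrow0}\frac{F_\Pi(t)}t=\max\Big\{\sum w_jm_j:\ m_j\ge0,\ \sum m_j\theta_j\theta_j^\top\preceq\frac13\mathrm{Id}\Big\}.$$

Since $\frac13\max w_j\le V\le\max w_j$, we get $e^{-4}\le P(V\le1)\le e^{-4/3}$.

Next we show that $P(V=1)=0$. If $V=1$, some optimal weight $m_j$ is positive, and increasing $w_j$ strictly increases $V$. Thus

$$w_j=\sup\{w:V(\Pi'\cup\{(w,\theta_j)\})\le1\},$$

where $\Pi'$ consists of the other points. The Mecke equation states that $E\sum_{x\in\Pi}G(x,\Pi\setminus\{x\})$ is the integral of $EG(x,\Pi)$ against the intensity (Last and Penrose (2017), Chapter 4). The intensity has no atoms in $w$, so the expected number of such points is zero.

Now $N_n=4$. By (4.3), $\Pi_n$ converges in distribution to $\Pi$ on each set $\{w>\epsilon\}$. By (4.5), $P(\nu_n=0)\to1$. When $\nu_n=0$, the bounds (4.6) and (4.7) depend only on $\Pi_n$. By Skorokhod's representation it therefore suffices to consider a convergent sequence of configurations.

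Changing each $w_j$ by a factor $1+O(\gamma)$ and each $\theta_j$ by $O(\gamma)$ changes $F(t)$ by a factor $1+O(\gamma)$, uniformly in $t$. This follows from the concavity argument used for (4.6). Together with the deletion bound and $F(t)\le t\max w_j$, it gives

$$\sup_{t>0}\frac{|F_n(t)-F_\Pi(t)|}t\to0 .$$

Thus $\ell(t)\le F_\Pi(t)-t+o(1)t$ for all $t$, and the reverse bound holds for $t\le L^3$. Therefore $\hat t_n\to t_*$ and $\max\ell\to F_\Pi(t_*)-t_*$. Moreover, eventually $\hat t_n=0$ if $V<1$, and $\hat t_n>0$ if $V>1$. This proves (ii).

**The case $d\ge4$.** Now $N_n\to\infty$, and $\nu_n\log L=o_P(N_n)$ by (4.5). Let $G$ be absolutely continuous and vanish near $0$, with $0\le G'(w)\le C/w$. By (4.3), the sum $\sum G(W_i\wedge L^d)$ has mean $(1+o(1))N_n\int G'(w)w^{-1}dw$ and variance $O(N_n)$. Hence

$$\frac1{N_n}\sum_iG(W_i)\xrightarrow{\ P\ }\int_0^\infty\frac{G'(w)}w\,dw.\tag{4.9}$$

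By the same argument, inserting the factor $\theta_i\theta_i^\top$ multiplies the limit by $\mathrm{Id}/d$.

Take $m_i=(1-1/W_i)_+$. By (4.9), these weights are feasible in (4.1) for some $t=N_n(\frac12+o_P(1))$. Also $\sum\log(1+W_im_i)=\sum\log_+W_i=N_n(1+o_P(1))$. So (4.7) gives $\ell(\hat t_n)\ge N_n(\frac12-o_P(1))$.

For fixed $\lambda>0$, let

$$G_\lambda(w)=\max_{x\ge0}\{\log(1+wx)-\lambda x\}=\Big(\log\frac w\lambda-1+\frac\lambda w\Big)1_{\{w>\lambda\}}.$$

Then $F_n(t)\le\lambda t+\sum G_\lambda(W_i)$, and the limit in (4.9) for $G_\lambda$ is $1/(2\lambda)$. So (4.6) gives

$$\frac12-o_P(1)\le\frac{\ell(\hat t_n)}{N_n}\le(\lambda-1+o(1))\frac{\hat t_n}{N_n}+\frac1{2\lambda}+o_P(1).$$

For $\lambda<1$ this yields $\hat t_n/N_n\le1/(2\lambda)+o_P(1)$. For $\lambda>1$ it yields $\hat t_n/N_n\ge1/(2\lambda)-o_P(1)$. Hence $\hat t_n/N_n\to1/2$, and the choice $\lambda=1$ gives $T_n/N_n\to1$. $\square$

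**Proof of Theorem 4.2.** An elliptically contoured distribution has a representation in Lemma 1.1 with $\Lambda$ uniform. Then $m(\mathcal C_i)\le C\delta^{d-1}t$. By Lemma 4.2, (4.4) and (4.8), the profile log likelihood of this subfamily is at most

$$t\Big\{C\delta^{d-1}\sum_{\text{large}}W_i-1+\eta_n\Big\}.$$

By (4.3), the sum restricted to $W_i\le L^d$ has mean $O(N_n\log L)$. Since $\delta^{d-1}N_n\log L\to0$, the bracket is negative with probability tending to one. $\square$

## Appendix

### A Proof of Lemma 1.1

Let $X$ have spectral measure $\Lambda_0$. By nondegeneracy, $\int|Bs|^\alpha\Lambda_0(ds)\ge c\|B\|^\alpha$ for all matrices $B$. So this integral has a minimizer subject to $\det B=1$.

The spectral measure $\Lambda$ of $BX$ is the image of $|Bs|^\alpha\Lambda_0(ds)$ under $s\mapsto Bs/|Bs|$. Differentiating along $e^{\varepsilon D}B$ gives $\int\langle Ds,s\rangle d\Lambda=0$ for every traceless matrix $D$. Hence $\Lambda\in\mathcal M$ after $B$ is multiplied by a scalar. Finally, take the polar decomposition of $B^{-1}$ and note that $\mathcal M$ is invariant under orthogonal maps. $\square$

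### B Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** The case $\Delta=0$ is clear. For a unit vector $e$ we have $\int|\langle e,s\rangle|^\alpha d\Lambda\ge\int\langle e,s\rangle^2d\Lambda=1$. Hence $|\Phi(\omega)|\le\exp(-|\omega/\sqrt2|^\alpha)$.

Write $\Phi=\Phi_1\Phi_2$, where $\Phi_2$ is the compound Poisson factor of the jumps $rs$ with $r>1$. Its total rate is bounded, so $|\Phi_1|\le C|\Phi|$. Up to a linear term with bounded coefficient,

$$\log\Phi_1=c_0\Delta\int\!\!\int_0^1\big(e^{ir\langle\omega,s\rangle}-1-ir\langle\omega,s\rangle\big)r^{\Delta-3}dr\,\Lambda(ds).$$

Its first derivatives are $O(1+|\omega|)$ and its higher derivatives are bounded. Thus the $\Phi_1$, and hence their densities, form a bounded set of Schwartz functions. Convolution with a probability measure does not increase the $W^{k,1}$ norm. $\square$

**Proof of Lemma 2.2.** (a) The function $q$ is a positive mixture of increasing exponentials, and $ru-r^2/2\le u^2/2$. The bound for $p$ follows from Taylor's formula in $r$. The two means follow from $\int e^{ru-r^2/2}\phi_1(u)du=1$.

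(b) We have $\phi_1(u)q(u)=\int_1^\infty\phi_1(r-u)r^{-3}dr$. Expand $r^{-3}$ on $|r-u|\le u/2$. The linear term integrates to zero and the remaining range is exponentially small, which gives the first claim. Likewise $\phi_1q'\sim u^{-2}$, so $q'/q\sim u$. Since $q'/q$ is increasing, the second claim follows. The third follows from log-convexity, $q(0)<1$, and $\log q(u)\ge u^2/4$ for large $u$.

(c) Use $\phi(x)q(\langle s,x\rangle)=\int_1^\infty\phi(x-rs)r^{-3}dr$ and substitute $r=Ry$. The first integral, multiplied by $R^2$, becomes

$$\int_{1/R}^\infty E\Big[\gamma\Big(\frac{ys+Z/R}{|ys+Z/R|}\Big);\ |ys+Z/R|>1\Big]\frac{dy}{y^3}.$$

The range $y\le1/2$ contributes $O(R^2P(|Z|>R/2))$. The rest tends to $\gamma(s)/2$ uniformly in $s$, by dominated convergence and uniform continuity. The second claim follows from $\int e^{2|x|+|x|^2/4}\phi\,dx<\infty$. $\square$

### C Proofs of Lemmas 3.1 and 3.2

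**Proof of Lemma 3.1.** Let $D=\{|x|^2>l\}$. Outside $D$ we have $\phi\ge c\Delta^{1/2}$, while $f-\phi$, $f_v$ and $\Delta Q_v$ are $O(\Delta)$. So both integrals over the complement of $D$ are $O(\Delta^{3/2}l^{d/2})$.

By Theorem 2.1 and Lemma 2.2(c), the functions $f-\phi-\Delta Q$ and $f_v-\Delta Q_v$ have $L^1(D)$ norm $O(\Delta^{5/4})$. Hence, uniformly over functions $k$ with $|k|\le2$,

$$\int_D(2kf_v-k^2f)\,dx=\int_D\{2k\Delta Q_v-k^2(\phi+\Delta Q)\}\,dx+O(\Delta^{5/4}).$$

We take the supremum over $k$ on both sides. Since $|Q_v|\le Q$, the supremum of the integral on the right is $\int_D\Delta^2Q_v^2/(\phi+\Delta Q)$.

For the left side, (2.4) shows that $I(v)$ is finite and that $f_v=0$ where $f=0$. So the left side equals $\int_Df_v^2/f-\int_D(f_v/f-k)^2f$. By (2.4), the infimum of the last integral is at most $2\int M=O(\Delta^2)$. $\square$

**Proof of Lemma 3.2.** Partition $\mathbf R^d$ into cubes of diameter $r$. Each cube contributes at most $1$ to $\int\Lambda_r^{-1}d\Lambda$. Thus $\int e^Hd\Lambda\le Cl^{d/2}$, which implies $\int H^2d\Lambda\le C\log^2l$. Put

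$$K(s)=\frac1{\Lambda_r(s)}\int e^{-l|s-s'|^2/32}\Lambda(ds').$$

Integrating first in $s$, cube by cube, gives $\int K\,d\Lambda\le C$.

With $\vartheta=|s-s'|$ we have

$$\langle s',us+z\rangle=u(1-\vartheta^2/2)+\langle s'-s,z\rangle .$$

For $\vartheta\le r$ this is at least $u-2r(1+|z|)$. Lemma 2.2(b) then gives

$$g(us+z)\ge q(u)\Lambda_r(s)e^{-C(1+|z|)} .$$

This bound uses only the part of $g$ with $\vartheta\le r$, which increases with $u$. This proves the last statement of the lemma.

For every $s'$ the inner product is at most $u(1-\vartheta^2/4)+|z|^2/u$. By Lemma 2.2(b), $q(\langle s',us+z\rangle)\le q(u)e^{-u^2\vartheta^2/16+C(1+|z|^4)}$. Hence

$$g(us+z)\le q(u)\Lambda_r(s)K(s)e^{C(1+|z|^4)}.$$

It remains to note that $\log q(u)=u^2/2-\frac32\log l+O(1)$ and $\log K\le K$. $\square$

### D Proofs of Lemmas 4.1–4.3

With probability $1-O(n^{-1/2})$, all observations lie in the ball $B_n=\{|x|\le2\sqrt L\}$.

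**Proof of Lemma 4.1.** We use a simple form of the bracketing argument of Wong and Shen (1995). Let $\varepsilon=n^{-1/(2d+2)}$. The densities are uniformly bounded and uniformly Lipschitz. So there is a family of at most

$$\exp\{C(\sqrt L/\varepsilon)^d\log(1/\varepsilon)\}=e^{o(\sqrt n)}$$

step functions $\bar f$ such that each density $f$ in $\mathcal P$ satisfies $f\le\bar f\le f+\varepsilon$ on $B_n$ for one of them.

Suppose that $\int\sqrt{f\phi}\le1-(1+\int\sqrt\phi)\sqrt\varepsilon$. Then $\int_{B_n}\sqrt{\bar f\phi}\le1-\sqrt\varepsilon$. By Markov's inequality, the probability that all $X_i\in B_n$ and $\prod(\bar f/\phi)(X_i)\ge1$ is at most $e^{-n\sqrt\varepsilon}$. By a union bound, with the required probability, every density with likelihood at least that of $\phi$ satisfies $\|f-\phi\|_1\le\eta:=C\varepsilon^{1/4}$.

The characteristic function of such a density satisfies $|\Phi(\omega)-e^{-|\omega|^2/2}|\le\eta$. For unit $\omega$ this gives

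$$2^\alpha=\frac{\log|\Phi(2\omega)|}{\log|\Phi(\omega)|}=4+O(\eta),$$

so $\Delta=O(\eta)$. Next, $-\log|\Phi(\omega)|=|A\omega/\sqrt2|^\alpha(1+O(\Delta))$. Thus $|A\omega|=1+O(\eta)$ for unit $\omega$, and $A=\mathrm{Id}+O(\eta)$. Finally $|e^{i\langle\mu,\omega\rangle}-1|=O(\eta)$ for all $|\omega|\le1$, so $|\mu|=O(\eta)$. Since $\eta=o(n^{-\kappa})$, (4.2) follows. $\square$

**Proof of Lemma 4.2.** Put $\mathcal E_i=e^{|X_i|^2/2}$. With probability $1-O(1/L)$, all $X_i$ lie in $B_n$ and

$$\sum_i\mathcal E_i\le nL^{d/2+1},\qquad\sup_s\Big|\sum_ip(\langle s,X_i\rangle)+\frac n2\Big|\le n^{2/3}.$$

The first bound is Markov's inequality. For the second, the variables $p(\langle s,X_i\rangle)1_{\{X_i\in B_n\}}$ have mean $-\frac12+O(1/n)$. They are bounded and Lipschitz in $s$, with constants $n^{o(1)}$. So Hoeffding's inequality applies on a $1/n$-net of $\mathbb S$.

Let $Y_i=A^{-1}(X_i-\mu)$, so that $|Y_i-X_i|\le Cn^{-\kappa}\sqrt L$. The log likelihood ratio is $\sum\log(f/\phi)(Y_i)$. Put

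$$q_i=\int w_i\,dm\in[0,d\Delta\mathcal E_i],\qquad p_i=\Delta\int p(\langle s,X_i\rangle)\Lambda(ds)=O(\Delta n^{o(1)}).$$

By (2.2) and $|h'(u)|\le Ce^{u^2/2}$,

$$\frac f\phi(Y_i)=1+q_i+p_i+O(\Delta n^{-\kappa}\sqrt L\,\mathcal E_i)=(1+q_i)(1+x_i),$$

where $x_i=p_i+O(\Delta n^{-\kappa+o(1)}\mathcal E_i)$. Since $nd\Delta=4Lt$, summation gives

$$\sum_ix_i=-2Lt+O(n^{-\kappa+o(1)}t).$$

The upper bound follows from $\log(1+x)\le x$.

If $t\le L^d$, then $\Delta\le n^{-1+o(1)}$. So $\max|x_i|\le n^{-\kappa+o(1)}$ and $\sum|x_i|\le n^{o(1)}t$. The lower bound follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. $\square$

**Proof of Lemma 4.3.** Define $\rho$ by $q(\rho)=wb$, so that $W_1>w$ means $|X_1|>\rho$. By Lemma 2.2(b), uniformly in the stated range, $\rho^2\sim2L$ and $e^{-\rho^2/2}\sim\sqrt{2\pi}\rho^{-3}/(wb)$. Therefore

$$nP(|X_1|>\rho)\sim\frac{n\rho^{d-2}e^{-\rho^2/2}}{2^{d/2-1}\Gamma(d/2)}\sim\frac{4L\sqrt{2\pi}\,(2L)^{(d-5)/2}}{2^{d/2-1}\Gamma(d/2)\,w}=\frac{N_n}w .$$

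Let $S(s)$ be the sum in (4.4), and let $\rho$ correspond to $w=\epsilon$. By Lemma 2.2(a) and (c),

$$ES(s)=4L\Big(\frac12-\frac{1+o(1)}{2\rho^2}\Big)=2L-1+o(1).$$

The summands lie in $[0,\epsilon]$, and

$$\operatorname{Var}S(s)\le\frac n{b^2}\int_{-\infty}^\rho q^2\phi_1\,du\le\frac{Cn}{b^2}\rho^{-7}e^{\rho^2/2}\le\frac{C\epsilon}L .$$

Bernstein's inequality gives $P(|S(s)-ES(s)|>L^{-1/16})\le2\exp(-cL^{1/16})$. We apply this on an $L^{-3}$-net of $\mathbb S$, which has $O(L^{3d})$ points. By Lemma 2.2(b), the logarithm of each nonzero summand is Lipschitz in $s$ with constant $CL$. Passing from the net to $\mathbb S$ therefore changes $S$ by $O(1/L)$. $\square$
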